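# Windows and Sketches Suffice for Detecting Change in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A change detector with limited memory has to choose what to remember. We determine the best choice. For every family of sets, every magnitude of change and every memory size, we give a formula for the optimal delay in detecting a change between distributions of bounded density. The formula is tight up to polylogarithmic factors in each parameter. It has two terms: a sum of eigenvalues, attained by a linear sketch, and a one-sided cut norm, attained by a window that watches a random region of the domain. No streaming algorithm, however adaptive, does substantially better than these two together. As an application, we find the worst-case tradeoff between memory and delay for families of a given VC-dimension.

## 1 Introduction

The process that generates a data stream can change, and the stream is usually too long to store. Ben-David, Gehrke and Kifer [1] formalized the resulting detection problem. The user names a family $\mathcal A$ of sets, and a change from $P$ to $Q$ is measured by
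$$d_{\mathcal A}(P,Q)=2\sup_{A\in\mathcal A}|P(A)-Q(A)|.$$
To respect the memory limit, their algorithm compares two windows of points. When $\mathcal A$ has bounded VC-dimension, windows of about $\epsilon^{-2}$ points detect every change of size $\epsilon$.

This leaves open whether a window is the right use of memory, and what to do when the window does not fit. A detector could keep counters, remember selected points, or use early evidence to decide what to monitor later. In this paper we find the best possible delay over all such strategies.

### 1.1 Applications

**Monitoring against a specification.** A sensor is built with a model of normal behavior and has little writable memory. Our formula gives the shortest time in which it can notice a departure from the model.

**Comparison with a control.** A modified system runs beside the original, and neither output distribution is known. The same formula applies.

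**Impossibility results.** Proving a memory lower bound reduces to estimating the eigenvalues and the heaviest rectangle of explicit matrices. Our theorem shows that this method always yields a nearly optimal bound.

### 1.2 Statistical Requirements

We require control of both false alarms and missed detections. Our results have the following scope.

- The domain has $N$ points. The distributions have bounded density with respect to a known measure and are otherwise arbitrary.
- The upper bounds need either a known pre-change distribution or a control stream drawn from it. The lower bounds hold even with this help, so they also apply to the setting of [1].
- We count writable memory only, and make no claim about program size or running time.
- The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of the logarithms of all parameters, including $N$ and $|\mathcal A|$.

### 1.3 A Discussion of Known Bounds

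Tight tradeoffs are known for particular problems and for very faint changes. For example, Dagan and Shamir [4] consider $k$ uncorrelated alternatives whose likelihood ratios lie within $1\pm\eta$. They show that memory times sample size must be $\tilde\Omega(k/\eta^2)$, provided $\eta$ is polynomially small in $k$.

Some such proviso is necessary, because a memory that holds $\tilde O(\eta^{-2})$ points defeats the bound. A general answer therefore has to account for stored points as well as counters. It must also account for the freedom to choose which points to store.

### 1.4 Our Contributions

We define a *detection rate* $R(s)$, an optimization over first and second moments that makes no reference to algorithms. Our main result, Theorem 4.2, together with Theorem 3.1, says that the optimal delay with memory $s$ is $1/R(s)$, up to polylogarithmic factors in the delay, the memory and the size of the change.

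For families of VC-dimension $d$ and memory $b$, we deduce that the worst-case delay is
$$\tilde\Theta\Big(\epsilon^{-2}+\min\big\{(b\epsilon^2)^{-d},\ \epsilon^{-d-1}/b\big\}\Big).$$
For the relativized discrepancy of [1] the behavior is abrupt. Reducing the memory a polylogarithmic factor below the window size raises the worst-case delay from $\tilde O(\epsilon^{-2})$ to $\tilde\Omega(\epsilon^{-2d})$.

Section 2 gives the model and a meta-algorithm. Section 3 defines the rate and states the algorithm's guarantee, and Section 4 shows that it is optimal. Sections 5 and 6 evaluate the rate in examples. The longer proofs are in the appendices.

## 2 A Meta-Algorithm for Bounded Memory

Let $\mu$ be a distribution of full support on a set $X$ of $N$ points. Write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|^2=\langle f,f\rangle$. Fix a constant $B\ge2$, and call a distribution *admissible* if it is pointwise at most $B\mu$. Other constants may depend on $B$.

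**Definition 1 (change family).** A change family is a union $\mathcal F=C_1\cup\dots\cup C_k$ of nonempty compact convex sets of functions $f:X\to[-B,B]$ with $\mathbb E_\mu f=0$. An admissible pair $(P,Q)$ is an *$\mathcal F$-change* if $Q-P=f\mu$ for some $f\in\mathcal F$.

The main example is $\mathcal F_{\mathcal A}(\epsilon)$, whose pieces are the nonempty sets $\{f:\pm2\langle f,1_A\rangle\ge\epsilon\}$ for $A\in\mathcal A$. Here $k\le2|\mathcal A|$, and the changes are exactly the admissible pairs with $d_{\mathcal A}(P,Q)\ge\epsilon$. Taking the pieces to be singletons gives an arbitrary finite list of alternatives.

**Definition 2 (test).** An *$(n,b)$-test* reads $n$ independent pairs $(x_i,y_i)\sim Q\times P$ in order and keeps one of $2^b$ states between pairs. Its updates and output may depend on the time and on a read-only random string. It *detects $\mathcal F$* if it reports a change

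- with probability at most $1/4$ whenever $P=Q$ is admissible, and
- with probability at least $3/4$ on every $\mathcal F$-change.

It detects $\mathcal F$ *with known reference* if this is required only for $P=\mu$. In that case the test can generate the control points $y_i$ itself.

Tests and stream detectors are interchangeable. Restarting a test every $n$ steps detects a change within $2n$ steps. If each run errs with probability $p$, the chance of a false alarm in $T$ steps is at most $pT$. Conversely, a detector with delay $n$ and small false-alarm probability gives a test with known reference: simulate the pre-change stream from the random string, and use one extra bit to record an alarm.

The meta-algorithm takes the following parameters:

- an integer $s$, a target rate $R$ and a logarithmic factor $L$;
- an operator $K$ on $L^2(\mu)$ with $0\preceq K\preceq I$ and $\operatorname{tr}K\le s$;
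- a distribution $\nu$ on subsets of $X$, which we call *filters*;
- two functions $g_\theta,u_\theta$ for each piece $C_\theta$.

Put $v(x)=K^{1/2}(1_{\{x\}}/\mu(x))$, written in an orthonormal basis. Let $c_0$ be a large constant, $c_1=32B^2$, $t_0=\lceil c_0/R\rceil$, $r=1000s$ and $D=200Bs/t_0$.

> **Algorithm 1: SKETCH_AND_FILTER.** Run both parts in parallel on $\Theta(L^3/R)$ pairs.
>
> *Sketches.* Repeat steps 1 and 2 on $\lceil4L\rceil$ disjoint blocks of $t_0$ pairs.
>
> 1. Draw an $r\times N$ matrix $G$ with independent entries $\pm1/\sqrt r$.
> 2. Accumulate and keep $z=t_0^{-1}\sum_iG(v(x_i)-v(y_i))$.
> 3. A sketch *votes for $\theta$* if $\|z\|^2>D$ or $\langle Gu_\theta,z\rangle>\sqrt R/4$. Report a change if some $\theta$ has a majority.
>
> *Windows.* For each power of two $t\le64c_1L/R$, cut the stream into epochs of $t$ pairs. In each epoch:
>
> 4. Draw $S\sim\nu$ and store the points that fall in $S$. Abandon the epoch if there are more than $256Bc_1sL$ of them.
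> 5. Report a change if, for some $\theta$,
> $$\sum_i\big[(g_\theta1_S)(x_i)-(g_\theta1_S)(y_i)\big]\ge t\|g_\theta1_S\|^2/16+c_1L.$$
> 6. Clear the window.

The matrices and filters are drawn independently of the data. Thus the algorithm never adapts what it monitors to what it has seen.

## 3 The Detection Rate

**Definition 3 (detection rate).** Let $\pi$ be a distribution on $[k]$, and choose $f_\theta\in C_\theta$ for each $\theta$. Let $\Sigma=\sum_\theta\pi(\theta)\,f_\theta\otimes f_\theta$, an operator on $L^2(\mu)$. For an integer $s\ge1$, define
$$\Lambda_s=\text{the sum of the $s$ largest eigenvalues of }\Sigma,$$
$$\Gamma_s=\max_{S\subseteq X,\ T\subseteq[k]}\ \sum_{\theta\in T}\sum_{x\in S}\pi(\theta)\mu(x)\Big(f_\theta(x)^2-\frac1s\Big).$$
The *detection rate* of $\mathcal F$ is
$$R_{\mathcal F}(s)=\min_{\pi,\,(f_\theta)}\big(\Lambda_s+\Gamma_s\big).$$

A point $x$ carries about $f_\theta(x)^2$ units of evidence concerning $\theta$. The term $\Lambda_s$ is the most evidence per step that $s$ linear counters can retain on average. A window of $s$ points is decisive only if its points carry at least $1/s$ units each on average. The term $\Gamma_s$ measures the surplus over this price for the best filter. It is a one-sided version of the cut norm [7].

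### 3.1 Technical preliminaries

We use Ky Fan's principle in the form
$$\Lambda_s=\max\{\operatorname{tr}(K\Sigma):0\preceq K\preceq I,\ \operatorname{tr}K\le s\}.$$
We also use the following standard inequality several times.

**Lemma 3.1.** If $U_1,\dots,U_m\le1$ are adapted to a filtration, then for every $z\ge0$,
$$\Pr\Big[\sum_iU_i\ge\sum_i\mathbb E[U_i+U_i^2\mid\text{past}]+z\Big]\le e^{-z}.$$

*Proof.* We have $e^u\le1+u+u^2$ for $u\le1$. So the exponential of the difference of the two sums is a supermartingale, and Markov's inequality applies. □

### 3.2 Statistical Guarantees for the Meta-Algorithm

Duality provides one choice of parameters under which every change is visible to the sketches or to the windows.

**Lemma 3.2.** Let $R=R_{\mathcal F}(s)>0$. There are $K$ and $\nu$ as in Section 2, functions $g_\theta\in C_\theta$, and functions $u_\theta$ with $\|u_\theta\|\le1$, such that every $f\in C_\theta$ satisfies at least one of the following.

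1. $\langle u_\theta,K^{1/2}f\rangle\ge\sqrt R/2$.
2. $\mathbb E_{S\sim\nu}[a_S1\{S\text{ is good}\}]\ge R/8$. Here $a_S=\langle g_\theta1_S,f\rangle$, and $S$ is *good* if
$$a_S\ge R/8,\qquad\|g_\theta1_S\|^2\le4a_S,\qquad\mu(S)\le4sa_S.$$

**Theorem 3.1.** Let $R=R_{\mathcal F}(s)>0$, let $0<p\le1/4$, and let $L$ be a sufficiently large constant times $\log(2+Nks/(pR))$. With the parameters of Lemma 3.2, Algorithm 1 reads $O(L^3/R)$ pairs, uses $O(sL^3)$ bits, and detects $\mathcal F$ with both error probabilities at most $p$.

Both statements are proved in Appendix A.

## 4 Tight Bounds for All Streaming Tests

Given positive integers $n,b,k$, choose
$$L\ge10\ln(4nbk),\qquad\rho=\frac1{4000L^4},\qquad s=\lceil2bL/\rho^2\rceil=O(bL^9).\tag{1}$$

**Theorem 4.1.** Let $f_1,\dots,f_k$ have mean zero under $\mu$ and satisfy $|f_\theta|\le\rho/2$. If an $(n,b)$-test detects $\{f_1,\dots,f_k\}$ with known reference, then for every distribution $\pi$ on $[k]$,
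$$n\,(\Lambda_s+\Gamma_s)\ge\frac{\rho}{10500L^2}.$$

The proof, in Appendix B, has two parts. The first writes the advantage of any test as a sum of correlations between blocks of data and the memory states at the ends of those blocks. The second bounds each correlation. Small increments are paid for by $\Lambda_s$. Large increments can be recognized from a few randomly chosen alternatives, and so are rare unless $\Lambda_s+\Gamma_s$ is large.

We can now state the main result.

**Theorem 4.2.** Let $\mathcal F$ be any change family with $k$ pieces. Take $L=10\ln(4nbk)$, take $\rho,s$ from (1), and let $\gamma=\rho/(2B)$. If some $(n,b)$-test detects $\gamma\mathcal F$ with known reference, then
$$R_{\mathcal F}(s)\ge1/n.$$
Consequently Algorithm 1 detects $\mathcal F$ with $\tilde O(n)$ pairs and $\tilde O(b)$ bits.

If every $f\in\mathcal F$ already satisfies $|f|\le\rho/2$, one may take $\gamma=1$. Then $R_{\mathcal F}(s)=\Omega(1/(nL^6))$, with the same consequence.

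*Proof.* Take $\pi$ and $(f_\theta)$ attaining $R_{\mathcal F}(s)$. Replacing $f_\theta$ by $\gamma f_\theta$ multiplies $\Lambda_s$ by $\gamma^2$ and $\Gamma_s$ by at most $\gamma^2$. Theorem 4.1 gives $n\gamma^2R_{\mathcal F}(s)\ge\rho/(10500L^2)$, which implies both bounds. Now apply Theorem 3.1. □

For the $\mathcal A$-distance, the factor $\gamma$ only rescales $\epsilon$, because $\gamma\mathcal F_{\mathcal A}(\epsilon/\gamma)\subseteq\mathcal F_{\mathcal A}(\epsilon)$. Write $R_{\mathcal A}(\epsilon,s)$ for the rate of $\mathcal F_{\mathcal A}(\epsilon)$, taken to be infinite if that family is empty.

**Corollary 1.** The following hold for every $\mathcal A$ and every $\epsilon>0$.

- If $R_{\mathcal A}(\epsilon,b)\ge1/n$, then admissible changes with $d_{\mathcal A}\ge\epsilon$ can be detected with delay $\tilde O(n)$ and memory $\tilde O(b)$.
- If they can be detected with delay $n$ and memory $b$, then $R_{\mathcal A}(\epsilon',b')\ge1/n$ for some $\epsilon'=\tilde O(\epsilon)$ and $b'=\tilde O(b)$.

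## 5 Families of Bounded VC-Dimension

The guarantees of [1] depend on $\mathcal A$ only through its VC-dimension. We give the corresponding guarantees under a memory limit. Recall from [1] the relativized discrepancy
$$\phi_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}\frac{|P(A)-Q(A)|}{\sqrt{\min\{m_A,1-m_A\}}},\qquad m_A=\frac{P(A)+Q(A)}2.$$

**Theorem 5.1.** Fix $d\ge2$. Let $\epsilon$ be small, and let $b$ be at least a suitable power of $\log(N/\epsilon)$. The optimal delay with $b$ bits, in the worst case over $\mu$ and over families of VC-dimension at most $d$, is as follows.

**(a)** For changes with $d_{\mathcal A}\ge\epsilon$, it is
$$\tilde\Theta\big(\epsilon^{-2}+\min\{(b\epsilon^2)^{-d},\ \epsilon^{-d-1}/b\}\big).$$

**(b)** For changes with $\phi_{\mathcal A}\ge\epsilon$ and known reference, it is $\tilde\Theta(\epsilon^{-2})$ when $b$ exceeds $\epsilon^{-2}$ by a suitable polylogarithmic factor. It is $\tilde\Theta(\epsilon^{-2d-2}/b)$ when $b$ falls below $\epsilon^{-2}$ by such a factor.

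The upper bounds hold for every $N$. The lower bounds hold on domains of size polynomial in $1/\epsilon$.

By (a), the memory needed to keep the delay at $\tilde O(\epsilon^{-2})$ is $\tilde\Theta(\epsilon^{-2+2/d})$, polynomially less than a window. By (b), the two-window method uses essentially the least possible memory for the relativized discrepancy. This remains true against detectors that know $P$ and are allowed any delay polynomially below $\epsilon^{-2d}$.

Both lower bounds come from affine hyperplanes over a prime field. These have VC-dimension at most $d$, since $d+1$ points of one hyperplane are affinely dependent and so cannot be shattered.

**Lemma 5.1.** Let $\mu$ be uniform on $\mathbb F_q^d$ and $\pi$ uniform on the affine hyperplanes. Let $f_H=\eta(1_H-1/q)$ with $0<\eta\le1$. If $s\eta^2\le q/2$, then
$$\Lambda_s+\Gamma_s\le2s\eta^2/q^{d+1}.$$

The lemma and the theorem are proved in Appendix C.

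## 6 Two Examples

**Both terms and the filter are needed.** Let $\mu$ be uniform on $[u]\times\mathbb F_2^m$, and put $M=2^m-1$. For each $j\in[u]$ and each nontrivial character $\chi$, take the alternative $f_{j,\chi}(i,z)=\eta1\{i=j\}\chi(z)$. The sum $\Lambda_s+\Gamma_s$ is convex in $\pi$, so by symmetry the uniform prior minimizes it. The alternatives are orthogonal, and their squares are constant on each block $\{i\}\times\mathbb F_2^m$. Hence
$$\Lambda_s=\frac{\min(s,uM)\,\eta^2}{u^2M},\qquad\Gamma_s=\max_{t\in\{0,\dots,u\}}\frac{t(\eta^2-t/s)}{u^2}.$$
Let $u$, $1/\eta$ and $M\eta^2$ be positive powers of $N$. There are three regimes.

| Memory $s$ | Order of $1/R(s)$ | Attained by |
|---|---|---|
| $s\le\eta^{-2}$ | $u^2M/(s\eta^2)$ | sketches |
| $2\eta^{-2}\le s\le2u\eta^{-2}$ | $u^2/(s\eta^4)$ | filtered windows |
| $s\ge2u\eta^{-2}$ | $u/\eta^2$ | an ordinary window |

The delay drops by the polynomial factor $M\eta^2$ near $s=\eta^{-2}$, long before an unfiltered window becomes useful.

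**The factor $\gamma$ cannot be removed in general.** Take the family of Lemma 5.1 with $\eta=1$, $d$ large and $q\approx2^{\sqrt d}$. Consider the test that repeatedly stores $d$ points, forms the hyperplane they span, and checks its frequency on $O(qd\log q)$ fresh points.

The changed hyperplane has probability at least $1.5/q$, so a round finds it with probability $\Omega((1.5/q)^d)$. The test therefore uses $\mathrm{poly}(d)$ bits and $1.5^{-d}q^{d+1}\mathrm{poly}(d)$ points. However, $1/R(s)\ge q^{d+1}/(2s)$ for all $s\le q/2$. The gap is exponential in $d$, while all the logarithms involved are polynomial in $d$.

## 7 Related Work

The closest earlier result is the theorem of Dagan and Shamir [4] discussed in Section 1.3. For orthogonal alternatives bounded by $\eta$, we have $\Lambda_s\le s\eta^2/k$, and $\Gamma_s=0$ when $s\le\eta^{-2}$. Theorem 4.1 therefore extends their one-pass bound to all memories a polylogarithmic factor below $\eta^{-2}$, with no polynomial relation between $\eta$ and $k$. Their theorem also covers several passes, which ours does not.

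Raz [18] and Garg, Raz and Tal [10] give general sufficient conditions for learning to require large memory. Garg, Kothari, Liu and Raz [9] treat noisy labels, and their conjectured quadratic dependence on the inverse bias was recently proved [20, 21]. These results are sharp in logarithmic factors that we ignore. Gonen, Lovett and Moshkovitz [12] relate bounded-memory learning to statistical query dimension in a coarser regime.

Tradeoffs for specific testing problems appear in [5, 8, 22]. Lebeda and Tětek [16] test identity in Kolmogorov distance in polylogarithmic space, and random features are used for change detection in [15]. Li, Nguyen and Woodruff [17] prove a linear-sketch normal form for adversarial turnstile streams. We know of no earlier matching upper and lower bounds for arbitrary families of alternatives at all memory sizes.

Our proofs borrow several ideas:

- The sketch is that of Alon, Matias and Szegedy [3].
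- Spectral quantities and their duals govern locally private and communication-limited inference [2, 6].
- Using one linear statistic for each convex alternative is standard; see [11].
- Stopping a computation at states of large likelihood follows [18, 10].
- The decomposition of time is the Rademacher–Menshov device.
- Large increments are counted by Maurey's sampling method, applied scale by scale as in proofs of the restricted isometry property [19, 14].

## 8 Conclusions and Future Work

For changes of bounded density, a linear sketch and a collection of filtered windows make essentially the best use of memory, and one formula gives the resulting delay.

Three cases remain outside our characterization. The first is unbounded likelihood ratios, where a few lucky points can be decisive. The second is a single stream whose unknown reference distribution must itself be summarized. The third is data points so large that a factor of $\log N$ matters. It would also be useful to construct near-optimal filters efficiently for geometric families.

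## A Proof of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* Consider the payoff
$$\Phi_{K,\nu}(f)=\langle f,Kf\rangle+\mathbb E_{S\sim\nu}\big(\|f1_S\|^2-\mu(S)/s\big)_+.$$
It is affine in $(K,\nu)$, and convex and continuous in $f$.

Take any distribution on pairs $(\theta,f)$ with $f\in C_\theta$. Replacing $f$ by its conditional mean $f_\theta\in C_\theta$ increases no expected payoff. After this replacement, the largest expected payoff over $(K,\nu)$ is $\Lambda_s+\Gamma_s\ge R$. The minimax theorem therefore gives one pair $(K,\nu)$ with $\Phi_{K,\nu}\ge R$ on all of $\mathcal F$.

Let $g=g_\theta$ minimize $\Phi_{K,\nu}$ on $C_\theta$. Some subgradient at $g$ has nonnegative inner product with $f-g$ for all $f\in C_\theta$. It has the form $2Kg+2\mathbb E_\nu[\omega_Sg1_S]$ with $\omega_S\in[0,1]$. Here $\omega_S=1$ if $\|g1_S\|^2>\mu(S)/s$, and $\omega_S=0$ if $\|g1_S\|^2<\mu(S)/s$. Thus every $f\in C_\theta$ satisfies
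$$\langle Kg,f\rangle+\mathbb E_\nu[\omega_Sa_S]\ \ge\ V:=\langle g,Kg\rangle+\mathbb E_\nu\big[\omega_S\|g1_S\|^2\big]\ \ge\ R.$$

Put $u_\theta=K^{1/2}g/\sqrt V$. If $\langle Kg,f\rangle\ge V/2$, the first alternative holds.

Otherwise $\mathbb E_\nu[\omega_Sa_S]\ge V/2$. Filters with $a_S<\|g1_S\|^2/4$ contribute at most $V/4$ to this expectation, and the other filters with $a_S<R/8$ contribute at most $R/8$. The rest contribute at least $R/8$. Each of them with $\omega_S>0$ has $\mu(S)\le s\|g1_S\|^2\le4sa_S$, and so is good. □

*Proof of Theorem 3.1.* Let $(P,Q)$ be admissible with $Q-P=f\mu$.

**Sketches.** Let $\hat m=t_0^{-1}\sum_i(v(x_i)-v(y_i))$, so that $z=G\hat m$. We have $\langle u,v(x)\rangle=(K^{1/2}u)(x)$ and $\mathbb E_\mu\|v(x)\|^2=\operatorname{tr}K$. Therefore
$$\mathbb E\hat m=K^{1/2}f,\qquad\operatorname{Var}\langle u_\theta,\hat m\rangle\le2B/t_0,\qquad\mathbb E\|\hat m-\mathbb E\hat m\|^2\le2Bs/t_0.$$
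For fixed $u,w$, the variable $\langle Gu,Gw\rangle$ has mean $\langle u,w\rangle$ and variance at most $2\|u\|^2\|w\|^2/r$.

Suppose $f=0$. By Markov's inequality, $\|z\|^2\le D/2$ except with probability $0.02$. For each $\theta$, Chebyshev's inequality gives $\langle Gu_\theta,z\rangle\le\sqrt R/8$ except with probability $O(1/c_0)$.

Suppose instead that $f\in C_\theta$ satisfies the first alternative. Then $\langle u_\theta,\hat m\rangle\ge7\sqrt R/16$ except with probability $O(1/c_0)$. Condition on such an $\hat m$.

- If $\|\hat m\|^2\ge4D$, then $\|z\|^2\ge2D$ except with probability $8/r$.
- Otherwise $\langle Gu_\theta,z\rangle$ has variance at most $8D/r=O(1/t_0)$. It is then at least $3\sqrt R/8$ except with probability $O(1/c_0)$.

These margins tolerate an error in $z$ of a small constant times $\sqrt{R/N}$, because $\|Gu_\theta\|\le\sqrt N$. Also, except with probability $0.01$, every summand $G(v(x_i)-v(y_i))$ has squared norm at most $400Bst_0$. Let the sketch abstain if this fails. Counters of $O(L)$ bits then suffice.

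For large $c_0$, each vote considered above is wrong with probability at most $0.1$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-L}$.

**Windows.** Fix $S$ and $\theta$. Each summand in step 5 has absolute value at most $2B$, mean $a_S$, and variance at most $2B\|g_\theta1_S\|^2$. Apply Lemma 3.1 to the centered summands divided by $\pm32B$. In each direction, the sum deviates from $ta_S$ by $t\|g_\theta1_S\|^2/16+c_1L$ or more with probability at most $e^{-L}$.

A run on $n$ pairs has at most $2n$ epochs. So the total false-alarm probability, including the sketches, is at most $k(2n+1)e^{-L}\le p$.

Now suppose that $f\in C_\theta$ satisfies the second alternative. For good $S$, let $t_S$ be the power of two with $4c_1L\le t_Sa_S<8c_1L$. Since $R/8\le a_S\le B^2$, this is one of the epoch lengths used.

An epoch of length $t_S$ with filter $S$ stores at most $2Bt_S\mu(S)\le64Bc_1sL$ points in expectation. It is therefore abandoned with probability at most $1/4$. Its mean $t_Sa_S$ is at least twice the threshold in step 5. So it reports a change with probability at least $1/2$.

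There are at most $L$ epoch lengths. Hence some length $t$ satisfies
$$\nu\{S\text{ good},\ t_S=t\}\ge\frac{tR}{64c_1L^2}.$$
The $\lfloor n/t\rfloor$ epochs of that length are independent. If $n\ge256c_1L^3/R$, they all fail with probability at most $e^{-L}$.

Finally, the algorithm keeps $O(L)$ windows of $O(sL)$ points and $O(L)$ sketches of $O(s)$ counters. This is $O(sL^3)$ bits. □

## B Proof of Theorem 4.1

Throughout this appendix, the parameters are those of (1) and $R=\Lambda_s+\Gamma_s$. Unless stated otherwise, $x_1,x_2,\dots$ are independent with law $\mu$.

For functions on $[k]$, write $(u,v)=\sum_\theta\pi(\theta)u(\theta)v(\theta)$ and $\pi(c)=(c,1)$. Write $f(x)$ for the function $\theta\mapsto f_\theta(x)$. Products of functions are pointwise.

**Lemma B.1.** Let $\Delta\le n$. Let $w_i:[k]\to[0,1]$ be determined by the data preceding $x_i$, and put $Z=\sum_{i=1}^\Delta w_if(x_i)$. For every fixed set $\mathcal C$ of at most $2^b$ functions $[k]\to[0,1]$,
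$$\mathbb E\max_{c\in\mathcal C}\big[(c,Z)-80\rho L^3\pi(c)\big]\le\Delta\Big(\frac{420LR}\rho+(L+1)e^{-L}\Big).$$

*Proof.* We write $a=\pi(c)$. A function with $a=0$ contributes zero, so assume $a>0$.

**Step 1: remove the leading eigenspace.** Let $g_\theta$ be the projection of $f_\theta$ onto the top $s$ eigenvectors of $\Sigma$, omitting any with eigenvalue zero. Put $h_\theta=f_\theta-g_\theta$. Both have mean zero. Since the next eigenvalue is at most $\Lambda_s/s$,
$$\mathbb E_\mu(g(x),g(x))=\Lambda_s,\qquad\mathbb E_\mu(u,h(x))^2\le\frac Rs\,(u,u)\quad\text{for all }u.\tag{2}$$
The martingale sum $Z'=\sum_iw_ig(x_i)$ satisfies
$$(c,Z')\le\rho a+(Z',Z')/\rho,\qquad\mathbb E(Z',Z')\le\Delta R.\tag{3}$$

Let $\bar h=h1\{|h|\le\rho\}$ and $e(x)=(1,|h(x)-\bar h(x)|)$. Where $|h|>\rho$, the bound $|f|\le\rho/2$ gives $|g|\ge|h|/2$, and so $|h|\le4g^2/\rho$. Thus
$$\mathbb E_\mu e(x)\le4R/\rho.\tag{4}$$

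The definition of $\Gamma_s$ gives $\mathbb E_\mu\big(c,f(x)^2-1/s\big)_+\le\Gamma_s$: take $S$ to be the set where the integrand is positive. Since $\bar h^2\le2f^2+2g^2$,
$$\mathbb E_\mu\big((c,\bar h(x)^2)-2a/s\big)_+\le2R.\tag{5}$$

**Step 2: small increments.** Put $\lambda_0=32/(\rho s)$ and $Y_i=(cw_i,h(x_i))$. Given the past, $Y_i$ has mean zero, and by (2) it has variance at most $Ra/s$.

Apply Lemma 3.1 to $\min\{Y_i/(a\lambda_0),1\}$ with $z=b+L$, and take a union bound over $\mathcal C$. Except with probability $e^{-L}$, every $c\in\mathcal C$ satisfies
$$\sum_i\min\{Y_i,a\lambda_0\}\le a\lambda_0(b+L)+\frac{\Delta R}{s\lambda_0}\le32\rho a+\Delta R.\tag{6}$$

To handle what remains, define
$$\alpha_i(x)=\frac{(cw_i,\bar h(x))}a\le\rho,\qquad\beta(x)=\frac{(c,\bar h(x)^2)}{\rho a}\ge0.$$
Let $\lambda$ range over the numbers $2^j\lambda_0\le\rho$ with $j\ge0$. There are at most $L$ of them, because $\rho/\lambda_0\le bL/10$. Summing a geometric series gives
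$$(Y_i-a\lambda_0)_+\le e(x_i)+\sum_\lambda a\lambda\,1\{\alpha_i(x_i)\ge\lambda\}.\tag{7}$$

**Step 3: large increments are rare in the population.** Fix $\lambda$. If $\alpha_i(x)\ge\lambda/8$, then $(cw_i,h(x))\ge a\lambda/16$ or $e(x)\ge a\lambda/16$. Bound these two events using (2) and (4). Bound the event $\beta\ge\lambda/8$ using (5) and $2/s\le\rho\lambda/16$. For every value of $w_i$, this gives
$$\mu\{\alpha_i\ge\lambda/8\text{ or }\beta\ge\lambda/8\}\le\frac{256R}{sa\lambda^2}+\frac{64R}{\rho a\lambda}+\frac{32R}{\rho a\lambda}\le\frac{104R}{\rho a\lambda}.\tag{8}$$

**Step 4: large increments are rare in the sample.** Let $m=\lceil32\rho L/\lambda\rceil\le33\rho L/\lambda$, and put
$$\xi_i(\theta,x)=w_i(\theta)\bar h_\theta(x)+\bar h_\theta(x)^2/\rho.$$
For a tuple $\vartheta=(\theta_1,\dots,\theta_m)\in[k]^m$, define
$$E_{i,\vartheta}=\Big\{x:\ \frac1m\sum_{j=1}^m\xi_i(\theta_j,x)\ge\frac\lambda2\Big\}.$$
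These sets are determined before $x_i$ arrives, and they do not depend on $c$. Apply Lemma 3.1 to their indicators and take a union bound over tuples. Except with probability $e^{-L}$, every $\vartheta$ satisfies
$$\sum_i1\{x_i\in E_{i,\vartheta}\}\le2\sum_i\mu(E_{i,\vartheta})+m\ln k+L.\tag{9}$$

Fix data for which (9) holds, and fix $c$. Draw $\theta_1,\dots,\theta_m$ independently from the distribution $c\pi/a$. For fixed $i$ and $x$, abbreviate $\alpha=\alpha_i(x)$ and $\beta=\beta(x)$. The variable $\xi_i(\theta_j,x)$ has mean $\alpha+\beta$, absolute value at most $2\rho$, and second moment at most $4\rho\beta$. We use two consequences.

- If $\alpha\ge\lambda$, Chebyshev's inequality gives
$$\Pr_\vartheta[x\notin E_{i,\vartheta}]\le\frac{16\rho\beta}{m(\alpha+\beta)^2}\le\frac{16\rho}{m\lambda}\le\frac12.$$
- If $\alpha,\beta<\lambda/8$, apply Lemma 3.1 to $U_j=\xi_i(\theta_j,x)/(4\rho)$. Here $\mathbb E[U_j+U_j^2]\le3\lambda/(32\rho)$, while $x\in E_{i,\vartheta}$ means $\sum_jU_j\ge m\lambda/(8\rho)$. So
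$$\Pr_\vartheta[x\in E_{i,\vartheta}]\le e^{-m\lambda/(32\rho)}\le e^{-L}.$$

Average (9) over $\vartheta$, using these two facts and (8):
$$\tfrac12\,\#\{i:\alpha_i(x_i)\ge\lambda\}\le2\Delta\Big(\frac{104R}{\rho a\lambda}+e^{-L}\Big)+m\ln k+L.$$
Since $\Delta e^{-L}\le1$, $\ln k\le L$ and $\lambda\le\rho$, it follows that
$$a\lambda\,\#\{i:\alpha_i(x_i)\ge\lambda\}\le416\Delta R/\rho+72\rho L^2a.\tag{10}$$

**Step 5: combine.** Outside an event of probability $(L+1)e^{-L}$, inequalities (3), (6), (7) and (10) give, for all $c\in\mathcal C$,
$$(c,Z)-80\rho L^3a\le\frac{416L\Delta R}\rho+\Delta R+\frac{(Z',Z')}\rho+\sum_ie(x_i).$$
The right side is nonnegative and does not depend on $c$. By (3) and (4), its expectation is at most $420L\Delta R/\rho$. On the exceptional event, use $(c,Z)\le\Delta$. □

*Proof of Theorem 4.1.* Let $\mathbb P$ and $\mathbb Q_\theta$ be the laws of $x_1,\dots,x_n$ under $\mu$ and $(1+f_\theta)\mu$. The control points and the random string have the same law in every case. By averaging, we can fix them so that
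$$\sum_\theta\pi(\theta)\mathbb Q_\theta(\text{report})-\mathbb P(\text{report})\ge\tfrac12.$$
The state $M_t$ is now a deterministic function of $t$, $M_{t-1}$ and $x_t$. We discard unreachable states.

**Marked states.** Fix $\theta$. By induction on $t=1,\dots,n$, call a state $v$ *heavy at time $t$* if
$$\mathbb Q_\theta(M_t=v,\text{ no heavy state before time }t)>4\,\mathbb P(M_t=v).$$
The events on the left are disjoint as $(t,v)$ ranges over heavy states. So under $\mathbb P$, a heavy state is visited with probability at most $1/4$. The definition also ensures that
$$\ell_t(\theta,v)=\frac{\mathbb Q_\theta(M_t=v,\text{ no heavy state up to time }t)}{\mathbb P(M_t=v)}\in[0,4].$$

Call a state *marked* if it is heavy, or if it is a reporting state at time $n$. Let $V_\theta$ be the event that a marked state is visited. Then
$$\sum_\theta\pi(\theta)\big(\mathbb Q_\theta(V_\theta)-\mathbb P(V_\theta)\big)\ge\tfrac14.\tag{11}$$

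**The last marked time.** Let $\sigma$ be the first marked time, or $\infty$ if there is none. Let $\tau_\theta$ be the last marked time, or $0$ if there is none. Put $\Psi_t=\prod_{i\le t}(1+f_\theta(x_i))$.

We have $\mathbb Q_\theta(V_\theta)=\mathbb E[\Psi_\sigma1\{\sigma\le n\}]$ and $\{i\le\sigma\le n\}=\{\sigma\ge i\}\cap\{\tau_\theta\ge i\}$. Telescoping $\Psi_\sigma-1$ therefore gives
$$\mathbb Q_\theta(V_\theta)-\mathbb P(V_\theta)=\sum_{i=1}^n\mathbb E\big[\Psi_{i-1}1\{\sigma\ge i\}\cdot f_\theta(x_i)1\{\tau_\theta\ge i\}\big].$$
The first factor depends only on $x_1,\dots,x_{i-1}$. The second depends only on $M_{i-1}$ and $x_i,\dots,x_n$. We may thus replace the first by its conditional expectation given $M_{i-1}$, which is $\ell_{i-1}(\theta,M_{i-1})$.

Put $w_i(\theta)=\ell_{i-1}(\theta,M_{i-1})/4\in[0,1]$. Then (11) becomes
$$\frac1{16}\le\sum_\theta\pi(\theta)\,\mathbb E\sum_{i\le\tau_\theta}w_i(\theta)f_\theta(x_i).\tag{12}$$

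**Dyadic blocks.** Split $(0,\tau_\theta]$ according to the binary expansion of $\tau_\theta$. The block $J=(t-2^j,t]$, where $t\le n$ is an odd multiple of $2^j$, is used exactly when $\tau_\theta\in[t,t+2^j)$.

Because $\tau_\theta$ is the last marked time, this event depends only on $M_t,\dots,M_n$. Its conditional probability given $x_1,\dots,x_t$ is therefore a number $c_{J,M_t}(\theta)\in[0,1]$ that depends on the data only through $M_t$.

With $Z_J=\sum_{i\in J}w_if(x_i)$, the right side of (12) equals
$$\sum_J\mathbb E\,(c_{J,M_t},Z_J).$$
For each $J$ there are at most $2^b$ functions $c_{J,v}$, so Lemma B.1 applies.

For a fixed $j$, the intervals $[t,t+2^j)$ are disjoint. Hence $\sum_J\mathbb E\,\pi(c_{J,M_t})\le1$ at that level, and the block lengths sum to at most $n$. There are at most $L$ levels, so
$$\frac1{16}\le80\rho L^4+\frac{420nL^2R}\rho+nL(L+1)e^{-L}.$$
By (1), the first term is $0.02$ and the last is below $0.001$. The middle term is therefore at least $0.04$, which proves the theorem. □

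## C Proof of Lemma 5.1 and Theorem 5.1

*Proof of Lemma 5.1.* Let $\chi=\|f_H\|^2=\eta^2(q-1)/q^2$. The affine group acts 2-transitively on points, and $\Sigma$ annihilates constants. So $\Sigma$ is $\kappa$ times the projection onto mean-zero functions, where
$$\kappa=\frac{\chi}{q^d-1}\le\frac{\eta^2}{q^{d+1}}.$$
Thus $\Lambda_s\le s\kappa$.

Next, $f_H^2=\eta(1-2/q)f_H+\chi$, and $\chi\le1/(2s)$. Consider a rectangle with $\omega=\mu(S)\pi(T)$. By Cauchy–Schwarz, $\sum_{H\in T}\pi(H)\langle f_H,1_S\rangle\le\sqrt{\kappa\omega}$. The value of the rectangle in Definition 3 is therefore at most
$$\eta\sqrt{\kappa\omega}-\frac{\omega}{2s}\le\frac{s\eta^2\kappa}2.\qquad□$$

*Proof of Theorem 5.1.* By Haussler's theorem [13], a family of VC-dimension $d$ has a $\delta$-net of size $O_d(\delta^{-d})$ in the metric $\mu(A\triangle A')$. By Sauer's lemma, $\log k=O(d\log N)$. For the upper bounds, it suffices by Theorem 3.1 to bound $\Lambda_s+\Gamma_s$ from below for arbitrary $\pi$ and $(f_\theta)$.

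**Upper bound in (a).** Let $J$ be the least integer with $B2^{-J}\le\epsilon/4$, and fix $2^{-j}$-nets for $0\le j\le J$. Given $A$, let $A_J$ be its nearest point in the finest net. Let $A_{j-1}$ be the nearest point to $A_j$ in the next coarser net.

Then $1_{A_J}=\sum_j\psi_j$, where $\psi_0=1_{A_0}$ and $\psi_j=1_{A_j}-1_{A_{j-1}}$. We have $\|\psi_j\|^2\le2^{1-j}$, and there are $O(2^{jd})$ possible functions $\psi_j$.

If $|\langle f_\theta,1_A\rangle|\ge\epsilon/2$, then $|\langle f_\theta,1_{A_J}\rangle|\ge\epsilon/4$. So for some $j$,
$$\frac{\langle f_\theta,\psi_j\rangle^2}{\|\psi_j\|^2}\ge\chi_j:=\frac{2^j\epsilon^2}{32(J+1)^2}.$$
A single $j$ works for a set of $\theta$ of mass at least $1/(J+1)$.

If $\chi_j\ge2/s$, taking $S=X$ gives $\Gamma_s=\tilde\Omega(\epsilon^2)$.

Otherwise $2^j=\tilde O(\min\{1/\epsilon,\,1/(s\epsilon^2)\})$. Project onto the span of $s$ randomly chosen functions of level $j$, or of all of them if there are fewer. Ky Fan's principle gives
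$$\Lambda_s=\tilde\Omega\big(\chi_j\min\{1,s2^{-jd}\}\big)=\tilde\Omega\big(\min\{\epsilon^2,\ s\epsilon^22^{-j(d-1)}\}\big).$$
Substituting the bound on $2^j$ proves the claim.

**Upper bound in (b).** For fixed $A$, the ratio defining $\phi_{\mathcal A}$ increases as $Q(A)$ moves away from $\mu(A)$ [1, Appendix B]. The changes therefore form at most $2|\mathcal A|$ convex pieces.

Let $A$ witness a change. Put $\delta=|\langle f,1_A\rangle|$ and $p=\min\{\mu(A),1-\mu(A)\}$. Then $\epsilon\sqrt{p/2}\le\delta\le Bp$. Hence $\|f\|^2\ge\delta^2/p\ge\epsilon^2/2$, and $\Gamma_s\ge\epsilon^2/4$ once $s\ge4\epsilon^{-2}$.

For smaller $s$, take a net of radius $\epsilon^2/(4B^2)\le\min\{\delta/(2B),\,p/2\}$. It has $O(\epsilon^{-2d})$ members. The centered indicator $\psi$ of the member nearest to $A$ satisfies
$$\frac{\langle f,\psi\rangle^2}{\|\psi\|^2}\ge\frac{\delta^2}{6p}\ge\frac{\epsilon^2}{12}.$$
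Projecting onto $s$ random such functions gives $\Lambda_s=\Omega(s\epsilon^{2d+2})$.

**Lower bounds.** A delay of $\Omega(\epsilon^{-2})$ is necessary even for a single set of probability $1/2$. For the remaining bounds we may assume $n,b\le\epsilon^{-2d-2}$. We use hyperplanes with $q\le\epsilon^{-2}$, so (1) holds with some $L=\Theta(\log(1/\epsilon))$ and $s=\tilde O(b)$.

For (a), put $q_0=\min\{\rho/(2\epsilon),\,1/(2s\epsilon^2)\}$. If $q_0<2$, the claimed bound is $\tilde O(\epsilon^{-2})$ and is already proved. Otherwise choose a prime $q\in[q_0/2,q_0]$ and set $\eta=\epsilon q$. Each $f_H$ gives $d_{\mathcal A}\ge\eta/q=\epsilon$. Moreover $\eta\le\rho/2$ and $s\eta^2\le q/2$. Theorem 4.1 and Lemma 5.1 give
$$n=\tilde\Omega\Big(\frac{q^{d-1}}{s\epsilon^2}\Big)=\tilde\Omega\big(\min\{(b\epsilon^2)^{-d},\ \epsilon^{-d-1}/b\}\big).$$

For (b), set $\eta=\rho/2$ and choose a prime $q$ between $\eta^2/(18\epsilon^2)$ and $\eta^2/(9\epsilon^2)$. Each $f_H$ gives $\phi_{\mathcal A}\ge\eta/(3\sqrt q)\ge\epsilon$. If $s\le1/(36\epsilon^2)$, then $s\eta^2\le q/2$. The same two results give
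$$n=\tilde\Omega(q^{d+1}/s)=\tilde\Omega(\epsilon^{-2d-2}/b).\qquad□$$
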